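# Nearly Sharp Bounds on the Fixed Barrier Update of a Full-Step Infeasible Interior-Point Algorithm for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

*Mansouri, Siyavash and Zangiabadi gave a full Nesterov–Todd step infeasible interior-point algorithm with barrier update $\theta=1/(17n)$ and a bound of $68n\Lambda$ Newton steps, where $\Lambda$ is the usual logarithmic factor. Under their assumption that the starting point dominates a complementary optimal pair, we determine the best leading constant attainable with a fixed update and a centering threshold $\tau\le1$, up to a factor $25/24$. With $\tau=1/2000$, an update asymptotic to $3.6/n$ is safe and gives $(\frac5{18}n+O(\sqrt n))\Lambda$ steps. For every $c>3.75$, all large $n$ and small enough tolerance, every update $\theta\ge c/n$ fails on some linear program, for all $\tau\le1$. The largest update for which every feasibility step from an exact center stays strictly feasible is $(3.6107\ldots+o(1))/n$, in both linear and semidefinite programming.*

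**Keywords:** *Infeasible interior-point algorithm, Semidefinite programming, Full Nesterov–Todd step, Lower bound.*

## 1. Introduction

Consider the semidefinite programming (SDP) problem

$$\min_{X\succeq0}\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m\}\tag{P}$$

together with its dual

$$\max_{S\succeq0}\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C\Big\}.\tag{D}$$

The data matrices are symmetric of order $n$, and the $A_i$ are linearly independent. Diagonal data give linear optimization (LO). As in [7], we are given $\zeta>0$ such that some optimal solution satisfies

$$X^*S^*=0,\qquad X^*+S^*\preceq\zeta I.\tag{1}$$

Let $r_b^0$ and $R_c^0$ be the residuals of the starting point $(\zeta I,0,\zeta I)$. For a tolerance $\varepsilon$, put

$$\Lambda=\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}{\varepsilon},$$

and assume $\Lambda\ge1$.

Full-step infeasible methods were introduced by Roos [9] for LO and carried over to SDP in [6]. Mansouri, Siyavash and Zangiabadi [7] combined them with Darvay's square-root direction [3, 11]. Their bound is $68n\Lambda$ Newton steps, for the barrier update $\theta=1/(17n)$ and the centering threshold $\tau=1/8$.

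Much later work concerns such constants. Roos [10] reached $\theta=1/(8n)$ and $8n\Lambda$ steps for LO. We know of no published guarantee for a method of this type with a fixed $\theta\ge1/n$. For complementarity problems, the provable update in [12] is about 235 times smaller than the one used in its experiments.

The closest negative result is due to Gu and Roos [5]. They disproved a conjecture of [9] by showing that the condition number governing that analysis can have order $\sqrt n$. Hence that analysis cannot give a better order than $n\Lambda$.

Here we locate the update at which the algorithm of [7] itself stops working. Define

$$\varphi(u)=\frac1u+1+u+u^2,\qquad c_*=\min_{u>0}\varphi(u)=3.61071\ldots\tag{2}$$

The minimizer $u_*=0.65729\ldots$ solves $2u^3+u^2=1$. Under (1), we prove the following.

1. For every $n$, the choice $1/\theta=\frac5{18}n+2\sqrt n$, $\tau=1/2000$ is safe. The number of Newton steps, centering included, is at most $(\frac5{18}n+2\sqrt n+O(1))\Lambda$.
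2. Let $c>15/4$, let $n$ be large and let $\varepsilon\le\zeta^2$. Then every fixed $\theta\ge c/n$ fails on some LO problem, for all $\tau\le1$. For small enough $\tau$, this holds for every $c>c_*$.
3. The largest update that keeps every feasibility step from an exact center strictly feasible is $(c_*+o(1))/n$, both for SDP and for LO.

Thus, as $n\to\infty$, the constant 68 can be lowered to $5/18$, and no fixed $\theta$ with $\tau\le1$ lowers it below $4/15$.

We write $A\bullet B=Tr(AB)$ for symmetric matrices, $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_2$ for the spectral norm. Eigenvalues $\lambda_i$ are listed in non-increasing order.

## 2. Preliminaries on Matrices and Matrix Functions

We use three known facts.

* If $f$ is convex on an interval, then $\sum_if(\lambda_i(Z))$ is convex on the symmetric matrices with spectrum in that interval.
* If $U,U'\succeq0$, then $\lambda_i(U+U')\ge2\sqrt{\lambda_i(UU')}$ for all $i$ [2].
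* The function $d(W,W')=\big(\sum_i\log^2\lambda_i(W^{-1}W')\big)^{1/2}$ is a metric on the positive definite matrices [1, Chapter 6].

Since $s+s^{-1}-2\ge\log^2s$ for $s>0$, we have

$$d(W,W')^2\le W^{-1}\bullet W'+W\bullet W'^{-1}-2n.\tag{3}$$

For $M\succeq0$, let $M^\flat$ be obtained by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$, and let $M^\sharp=M-M^\flat$. The next lemma is a case of Rotfel'd's trace inequality.

**Lemma 2.1.** If $M_j\succeq0$ and $T=\sum_jM_j$, then $\sum_jTr(M_j^\sharp)\le Tr(T^\sharp)$.

**Proof.** Let $E_j$ be the spectral projector of $M_j$ for the eigenvalues above 1. Let $E$ be the orthogonal projector onto the sum of their ranges. Then $E_j\preceq E$ and $Tr(E)\le\sum_jTr(E_j)$. Therefore

$$\sum_jTr(M_j^\sharp)=\sum_j\big(M_j\bullet E_j-Tr(E_j)\big)\le(T-I)\bullet E\le Tr(T^\sharp).\qquad\square$$

For $\|Z\|_2\le1$, define

$$\Psi(Z)=\sum_if(\lambda_i(Z)),\qquad f(z)=\big(1-\sqrt{1-z^2}\big)^2.$$

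Both $f$ and $\Psi$ are convex. The function $s\mapsto f(\sqrt s)$ is convex and vanishes at zero, so it is superadditive. Hence

$$\Psi(Z)\le f(\|Z\|)\le\|Z\|^4\qquad\text{if }\|Z\|\le1.\tag{4}$$

For an indefinite symmetric matrix $Y$, define

$$g(Y)=\|Y\|^2\left(\frac1{\lambda_1(Y)}+\frac1{|\lambda_n(Y)|}\right).$$

Put $g(0)=0$, and $g(Y)=\infty$ for nonzero semidefinite $Y$. Then $g(sY)=|s|g(Y)$ for $s\ne0$.

**Lemma 2.2.** One has $\|Y\|_2\le g(Y)/c_*$. If $g(Y)\le3.605$ or $\|Y\|\le0.999$, then $\|Y\|_2<1$ and $\Psi(Y)\le0.992$.

**Proof.** The assertion for $\|Y\|\le0.999$ follows from (4), because $f(0.999)<0.92$. For the other assertions we may assume that $Y$ is indefinite.

Put $z=\|Y\|_2$ and $r=(\|Y\|^2-z^2)^{1/2}$. One extreme eigenvalue has modulus $z$, and the other has modulus at most $r$. Thus

$$g(Y)\ge h(z,r):=z+r+\frac{z^2}r+\frac{r^2}z=z\varphi(r/z).$$

As $h$ is symmetric, $g(Y)\ge c_*\max\{z,r\}$. This proves the first assertion.

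Now let $g(Y)\le3.605$, $a=\max\{z,r\}$ and $b=\min\{z,r\}$. Then $a<0.99842$. Also $b<0.902$, because $h(a,b)\ge2(a+b)$. Applying (4) to all eigenvalues except one of modulus $z$ gives $\Psi(Y)\le f(a)+f(b)$.

Since $\varphi$ increases on $[u_*,\infty)$, the function $h$ increases in each variable on $[0.73,1]^2$. Moreover, $h(0.995,0.73)>3.61$ and $h(0.98,0.8)>3.63$. This leaves three cases.

| Range of $b$ | Bound on $a$ | Bound on $f(a)+f(b)$ |
|---|---|---|
| $b\le0.73$ | $0.99842$ | $0.891+0.101$ |
| $0.73\le b\le0.8$ | $0.995$ | $0.811+0.160$ |
| $0.8\le b\le0.902$ | $0.98$ | $0.642+0.323$ |

Each sum is at most $0.992$. □

## 3. Perturbed Problems and Central Path

Dividing $b$ and $C$ by $\zeta$ divides all iterates by $\zeta$ and affects only the stopping test. We therefore take $\zeta=1$ in Sections 3–7.

Let $L=\{X=X^T:\ A_i\bullet X=0\text{ for all }i\}$. For $0<\nu\le1$, the perturbed problems of [7] require the residuals to be $\nu r_b^0$ and $\nu R_c^0$. Equivalently,

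$$X-X^*-\nu(I-X^*)\in L,\qquad S-S^*-\nu(I-S^*)\in L^\perp.\tag{5}$$

We call $(X,S)$ *$\nu$-feasible* if (5) holds and $X,S\succ0$. We omit $y$, which is determined by $S$ and $\nu$. The barrier parameter is $\mu=\nu$. The pair

$$\bar X=\nu I+(1-\nu)X^*,\qquad \bar S=\nu I+(1-\nu)S^*\tag{6}$$

is $\nu$-feasible. Hence there is a unique $\nu$-feasible pair with $X(\nu)S(\nu)=\nu I$, called the *center*.

For a $\nu$-feasible pair, let $P\succ0$ be the Nesterov–Todd scaling matrix, defined by $PSP=X$. Put

$$D=P^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad\delta=\delta(X,S;\mu)=\|I-V\|.$$

The matrix $V^2$ is similar to $XS/\mu$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\hat L=D^{-1}LD^{-1}$ and $\hat L^\perp=DL^\perp D$.

## 4. The Steps of the Algorithm

Write $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$. In this standard normalization, the feasibility step of [7] solves

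$$\Delta X+\theta\nu(I-X^*)\in L,\qquad\Delta S+\theta\nu(I-S^*)\in L^\perp,\qquad D_X+D_S=2(I-V).\tag{7}$$

The first two conditions say that the residuals are multiplied by $1-\theta$, so the step does not require knowledge of $X^*$ or $S^*$. A centering step solves (7) with $\theta=0$.

> **Input:** $\varepsilon>0$, $0<\theta<1$, $\tau>0$.
>
> Set $X=S=I$ and $\mu=\nu=1$.
>
> **While** the gap $X\bullet S$ or a residual norm is at least $\varepsilon$:
>
> 1. Take a full feasibility step.
> 2. Multiply $\mu$ and $\nu$ by $1-\theta$.
> 3. **While** $\delta(X,S;\mu)>\tau$, take a full centering step.

**Figure 1.** The algorithm of [7], with $\zeta=1$.

One pass through the outer loop is a *main iteration*. A step is *strictly feasible* if both new matrices are positive definite. The algorithm *fails* if a step is not strictly feasible or a centering loop does not end.

Put $Z=(D_X-D_S)/2$. By (7), either kind of step leads to

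$$X^+=\sqrt\mu\,D(I+Z)D,\qquad S^+=\sqrt\mu\,D^{-1}(I-Z)D^{-1}.\tag{8}$$

Pairs of this form also appear in Permenter's geodesic method [8]. Part (c) of the next lemma is known [11].

**Lemma 4.1.**

(a) A step is strictly feasible if and only if $\|Z\|_2<1$. In that case $\lambda_1(X^+S^+)\le\mu$ and $\delta(X^+,S^+;\mu)^2=\Psi(Z)$.

(b) If $\|Z\|_2<1$ and $\theta\le1/2$, then $\delta(X^+,S^+;(1-\theta)\mu)^2\le\Psi(Z)+n\theta^2$.

(c) If $\delta<1$, then a centering step is strictly feasible, and the new proximity is at most $1-\sqrt{1-\delta^2}$.

**Proof.** Part (a) follows from (8), since $X^+S^+/\mu$ is similar to $I-Z^2$.

For (b), note that $1\le(1-\theta)^{-1/2}\le1+\theta$. For $0<v\le1$, the number $1-v/\sqrt{1-\theta}$ therefore lies in $[-\theta,1-v]$. Its square is at most $(1-v)^2+\theta^2$. Now sum over the eigenvalues $v$ of $(I-Z^2)^{1/2}$.

For (c), orthogonality of $D_X$ and $D_S$ gives $\|Z\|=\delta$. Apply (a) and (4). □

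## 5. Feasibility Steps

Define the positive semidefinite matrices

$$F=\frac{\nu D^{-1}(I-X^*)D^{-1}}{\sqrt\mu},\qquad G=\frac{D^{-1}X^*D^{-1}}{\sqrt\mu},$$

$$F'=\frac{\nu D(I-S^*)D}{\sqrt\mu},\qquad G'=\frac{DS^*D}{\sqrt\mu}.$$

Then (5) becomes

$$V-F-G\in\hat L,\qquad V-F'-G'\in\hat L^\perp.\tag{9}$$

In (7), we have $D_X+\theta F\in\hat L$ and $D_S+\theta F'\in\hat L^\perp$. Substituting $D_X=I-V+Z$ and $D_S=I-V-Z$ gives

$$Z=(\Pi-\Pi^\perp)(I-V)+\theta(\Pi F'-\Pi^\perp F).\tag{10}$$

### 5.1. A Bound on the Large Eigenvalues

Put $U=F+G$, $U'=F'+G'$ and $T=U+U'$. Orthogonality in (9) yields

$$V\bullet T=\|V\|^2+U\bullet U'.\tag{11}$$

This is the scaled form of the standard identity in [7, Lemma 8.4]. At a center it gives $Tr(T)\le2n$. We show that only about $n$ of this trace can lie above the level 1.

**Lemma 5.1.** One has $U\bullet U'\le n$. If $\delta<1$, then

$$Tr(F^\sharp+G^\sharp+F'^\sharp+G'^\sharp)\le B(\delta):=\frac{n+3\delta\sqrt n+\delta^2}{1-\delta}.$$

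**Proof.** By (1) and (6), the matrix $UU'$ is similar to

$$\bar X\bar S/\mu=\nu I+(1-\nu)(X^*+S^*).$$

Its eigenvalues lie in $[0,1]$, so $U\bullet U'\le n$. Also,

$$\lambda_i(T)\ge2\sqrt{\lambda_i(UU')}\ge\lambda_i(UU').$$

Thus $\min\{\lambda_i(T),1\}\ge\lambda_i(UU')$, and $Tr(T^\flat)\ge U\bullet U'$. Using $V\succeq(1-\delta)I$ and (11), we obtain

$$\begin{aligned}(1-\delta)Tr(T^\sharp)&\le\|V\|^2+U\bullet U'-V\bullet T^\flat\\&\le\|V\|^2+(I-V)\bullet T^\flat\\&\le(\sqrt n+\delta)^2+\delta\sqrt n.\end{aligned}$$

Lemma 2.1 completes the proof. □

### 5.2. Effect of the Feasibility Step

By (9), the matrix $\Pi^\perp F$ is close both to the projection of a positive semidefinite matrix and to the projection of a negative semidefinite one. Using both facts restricts its spectrum.

**Lemma 5.2.** If $\delta<1$, then $Z=\theta Y'-\theta Y+R$, where

$$g(Y)+g(Y')\le B(\delta),\qquad\|R\|\le\delta+\sqrt2\,\theta(\sqrt n+\delta).$$

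**Proof.** Let $Y$ be the point of least norm on the segment joining $\Pi^\perp F^\sharp$ and $-\Pi^\perp G^\sharp$. Since $Y\in\hat L^\perp$, its optimality condition gives

$$Y\bullet F^\sharp\ge\|Y\|^2,\qquad-Y\bullet G^\sharp\ge\|Y\|^2.$$

If $Y\ne0$, then $Y$ is therefore indefinite, and

$$\|Y\|^2\le\lambda_1(Y)Tr(F^\sharp),\qquad\|Y\|^2\le|\lambda_n(Y)|Tr(G^\sharp).$$

In all cases, $g(Y)\le Tr(F^\sharp+G^\sharp)$.

By (9), the differences between $\Pi^\perp F$ and the endpoints of the segment are $\Pi^\perp F^\flat$ and $\Pi^\perp(V-G^\flat)$. Both have norm at most $\sqrt n+\delta$, because $0\preceq F^\flat,G^\flat\preceq I$. Hence $\|\Pi^\perp F-Y\|\le\sqrt n+\delta$.

The same argument gives $Y'\in\hat L$ with

$$g(Y')\le Tr(F'^\sharp+G'^\sharp),\qquad\|\Pi F'-Y'\|\le\sqrt n+\delta.$$

The two errors are orthogonal, and $\Pi-\Pi^\perp$ is an isometry. The result follows from (10) and Lemma 5.1. □

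We now choose

$$\theta=\frac1{\frac5{18}n+2\sqrt n},\qquad\tau=\frac1{2000}.\tag{12}$$

**Lemma 5.3.** With the parameters (12), a main iteration that starts with $\delta\le\tau$ takes only strictly feasible steps and needs at most five centering steps.

**Proof.** Put $\omega=\theta\sqrt n$. Then $\theta\le\omega\le1/2$ and $n\theta=3.6(1-2\omega)$. For the decomposition in Lemma 5.2, let

$$s=\frac{\theta g(Y)}{3.605}+\frac{\theta g(Y')}{3.605}+\frac{\|R\|}{0.999}.$$

Since $B(\delta)\le(n+4\tau\sqrt n)/(1-\tau)$, we have

$$s\le\frac{3.6(1-2\omega)+4\tau\omega}{3.605(1-\tau)}+\frac{\tau+\sqrt2(1+\tau)\omega}{0.999}\le1-0.58\,\omega.$$

The matrix $Z$ is a nonnegative combination, with total weight $s$, of matrices covered by the second assertion of Lemma 2.2. Convexity and $\Psi(0)=0$ give $\|Z\|_2<1$ and $\Psi(Z)\le0.992s$.

By Lemma 4.1(b), the squared proximity after the update of $\mu$ is at most

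$$0.992(1-0.58\,\omega)+\omega^2\le0.992.$$

By Lemma 4.1(c), successive centering steps are strictly feasible. They give proximities at most $0.911$, $0.588$, $0.192$, $0.019$ and $0.0002<\tau$. □

## 6. The Number of Centering Steps

To preserve the leading constant, we must show that centering is rarely needed. Put

$$W(\nu)=X(\nu)/\sqrt\nu,\qquad\nu_k=(1-\theta)^k,\qquad d_k=d(W(\nu_k),W(\nu_{k+1})).$$

Then $S(\nu)=\sqrt\nu\,W(\nu)^{-1}$. We combine (3) with orthogonality, as is done for the feasible central path in [8].

**Lemma 6.1.** If $\theta\le1/2$, then $\sum_{k=0}^{K-1}d_k^2\le3n\theta(1+\theta K)$ for every $K\ge1$.

**Proof.** Let

$$\Phi_k=(I-S^*)\bullet X(\nu_k)+(I-X^*)\bullet S(\nu_k).$$

In the scaling of this center, $V=I$ and $\Phi_k=Tr(F+F')$. By (11) and Lemma 5.1, $0\le\Phi_k\le2n$.

Let $\Delta X$ and $\Delta S$ be the differences between the centers at $\nu_{k+1}$ and $\nu=\nu_k$. They satisfy the first two conditions of (7). Orthogonality gives

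$$-\Delta X\bullet\Delta S=\theta\nu(\Phi_{k+1}-\Phi_k)+\theta^2\nu^2\big(n-Tr(X^*+S^*)\big).$$

Expanding the left side and using (3), we also have

$$-\Delta X\bullet\Delta S\ge\nu\sqrt{1-\theta}\,d_k^2-n\nu\big(1-\sqrt{1-\theta}\big)^2.$$

Consequently,

$$\sqrt{1-\theta}\,d_k^2\le\theta(\Phi_{k+1}-\Phi_k)+2n\theta^2.$$

Sum over $k$ and use $2/\sqrt{1-\theta}<3$. □

**Lemma 6.2.** Assume (12) and $\theta\sqrt n\le\tau/2$. If $d_k\le\tau$, then the main iteration starting at $\nu_k$ takes no centering step.

**Proof.** Use the scaling of the current iterate, and put $H=D^{-1}W(\nu_k)D^{-1}$. The scaled center is $(H,H^{-1})$, so $(V-H)\bullet(V-H^{-1})=0$. This can be written as

$$V\bullet(H+H^{-1}-2I)=\delta^2.$$

The matrix in parentheses is positive semidefinite. By (3),

$$d(P,W(\nu_k))\le\delta/\sqrt{1-\delta}\le2\tau.$$

Hence $d(P,W(\nu_{k+1}))\le3\tau$. It follows that $H_+=D^{-1}W(\nu_{k+1})D^{-1}$ satisfies $\|H_+^{\pm1}-I\|\le4\tau$.

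The pair (8) and the next center satisfy the same affine equations. Therefore

$$\Pi^\perp Z=\Pi^\perp\big(\sqrt{1-\theta}\,H_+-I\big),\qquad\Pi Z=\Pi\big(I-\sqrt{1-\theta}\,H_+^{-1}\big).$$

Each has norm at most $4\tau+\theta\sqrt n\le5\tau$, so $\|Z\|^2\le50\tau^2$. By (4) and Lemma 4.1(b), the new squared proximity is at most $2500\tau^4+\tau^2/4<\tau^2$. □

## 7. Examples

All examples have diagonal data and $C=0$, and we take $S^*=0$. The first one excludes large updates.

**Lemma 7.1.** Let $n\ge2$ and $A=I+\sqrt n\,e_1e_1^T$. Consider the single constraint $A\bullet X=Tr(A)$. Then (1) holds, and (P) and (D) are strictly feasible. If $\theta\ge2/(\sqrt n-1)$, then the first step is not strictly feasible.

**Proof.** Take $X^*=I$. The matrices $X=I$ and $S=A$ are strictly feasible. At the start, $V=F'=I$ and $F=0$. Since $A\bullet A=2Tr(A)$, equation (10) gives $Z=\theta(I-A/2)$. Thus $Z_{11}=-\theta(\sqrt n-1)/2\le-1$. □

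In the main example, one variable is bounded by $n-2$ copies of a lower bound and by two upper bounds. The copies push the center close to the upper bounds, which cross as $\nu$ decreases. Repeating constraints to steer a central path is a familiar device [4].

Fix $t\in(-1,0)$. For $n\ge4$ and $0<\eta<1$, put $N=n-2$ and $\beta=\eta(1+2t/N)>0$. Let $\mathcal E(n,\eta,t)$ be the problem with constraints

$$\beta X_{11}-X_{22}=\beta,\qquad X_{22}+\sqrt\eta\,X_{jj}=\eta^2\quad(j=3,\dots,n).\tag{13}$$

Condition (1) holds with $X^*=diag(1,0,\eta^{3/2},\dots,\eta^{3/2})$. The diagonal solution with $X_{22}=\eta^2/2$ is strictly feasible for (P). Half the first constraint matrix plus the sum of the others is strictly feasible for (D).

Call a pair *regular* if each matrix is diagonal with equal last $N$ diagonal entries. The problem is invariant under conjugation by sign matrices and by permutations of the last $N$ indices. By uniqueness, its centers are regular and steps preserve regularity.

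**Lemma 7.2.** Consider a sequence of problems $\mathcal E(n,\eta,t)$ with $t$ fixed, $n\to\infty$ and $\eta\to0$. For each, take a regular $\eta$-feasible pair with $\delta\le1$ and $\lambda_1(V)\le1+o(1)$. Take also $\theta\in(0,1)$ for which the feasibility step from this pair is strictly feasible.

(a) If $t=-5/8$, then $\limsup n\theta\le15/4$.

(b) If $t=-(1-u_*^2)/(2u_*)$ and $\delta\to0$, then $\limsup n\theta\le c_*$.

**Proof.** Rescale the diagonal entries as follows:

$$\xi_1=\frac{N\beta X_{11}}{2\eta},\qquad\xi_2=\frac{NX_{22}}{2\eta},\qquad\xi_3=\frac{X_{33}}{\sqrt\eta},$$

$$\sigma_1=\frac{2S_{11}}{N\beta},\qquad\sigma_2=\frac{2S_{22}}N,\qquad\sigma_3=\frac{S_{33}}{\sqrt\eta}.$$

Then $\xi_i\sigma_i=V_{ii}^2$. The matrix $S-\nu I$ is orthogonal to

$$diag(1/\beta,1,-\eta^{-1/2},\dots,-\eta^{-1/2})\in L.$$

Thus (5), at $\nu=\eta$, gives

$$\xi_1-\xi_2=t,\qquad\xi_3+\frac{2\xi_2}N=1+\sqrt\eta+\eta(1-\eta),\qquad\sigma_1+\sigma_2=2\sigma_3+\rho,\tag{14}$$

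where $\rho=\frac2N(\eta/\beta+\eta)-2\sqrt\eta\to0$.

Apply the same rescaling after the step. Equations (5), now at $\nu=(1-\theta)\eta$, give

$$\xi_1^+-\xi_2^+=t+\frac{N\theta}2,\qquad\xi_3^++\frac{2\xi_2^+}N\le1+o(1),\qquad\sigma_1^++\sigma_2^+=2\sigma_3^++(1-\theta)\rho.\tag{15}$$

With $w_i=\sqrt{\xi_i/\sigma_i}$, equation (8) implies

$$\xi_i^++w_i^2\sigma_i^+=2w_i.\tag{16}$$

All the rescaled entries are positive.

*The current point.* Since $N(1-V_{33})^2\le\delta^2\le1$, we have $\xi_3\sigma_3\to1$. By (14), $\sigma_3\ge1-o(1)$, and hence $\max\{\sigma_1,\sigma_2\}\ge1-o(1)$. As $\xi_i\sigma_i\le1+o(1)$ and $\xi_1<\xi_2$, it follows that $\xi_1\le1+o(1)$. So $\xi_2$ is bounded, and (14) yields

$$\xi_3,\ \sigma_3,\ w_3\to1,\qquad\sigma_1+\sigma_2\to2.$$

Pass to a subsequence on which $n\theta$ tends to its upper limit and all $\xi_i,\sigma_i$ converge. Write $x=\lim\xi_2\in[-t,1-t]$.

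In case (a), $\lim\sigma_1\ge2-1/x\ge2/5$. In case (b), $\xi_1\sigma_1\to1$, so again $\lim\sigma_1>0$. In both cases $w_1$ has a finite limit $w$.

*The step.* By (15) and (16), $\sigma_3^+\ge1-o(1)$. Also,

$$\sigma_2^+<\frac2{w_2}=\frac{2V_{22}}{\xi_2}\le\frac2x+o(1).$$

Therefore $\sigma_1^+\ge\max\{0,2-2/x\}-o(1)$. Since

$$t+N\theta/2<\xi_1^+=2w_1-w_1^2\sigma_1^+,$$

we obtain

$$\limsup n\theta\le-2t+2q,\qquad q:=2w-w^2\max\{0,2-2/x\}.\tag{17}$$

*Case (a).* Here $5/8\le x\le13/8$ and

$$w^2\le\frac{x(x-5/8)}{2x-1}.$$

If $x\le1$, the right side is at most $3/8$, because $(x-1)(x-3/8)\le0$. Then $q\le2\sqrt{3/8}<5/4$.

If $x\ge1$, use $2w\le\frac23+\frac32w^2$ to get

$$q\le\frac23+w^2\,\frac{4-x}{2x}\le\frac23+\frac{(x-5/8)(4-x)}{2(2x-1)}<\frac54.$$

The last inequality is equivalent to $24x^2-55x+32>0$. This holds because the discriminant is $-47$. Now (17) gives $\limsup n\theta\le15/4$.

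*Case (b).* The limits of $\xi_1$ and $\xi_2$ satisfy $\xi_1-\xi_2=t$ and $1/\xi_1+1/\xi_2=2$. This system has a unique positive solution. Since $w=\lim\xi_1$, it gives

$$w=\frac{1+u_*}2,\qquad x=\frac{1+u_*}{2u_*}>1.$$

Hence $2q=(1+u_*)^2$. The bound in (17) equals

$$\frac{1-u_*^2}{u_*}+(1+u_*)^2=\varphi(u_*)=c_*.\qquad\square$$

## 8. Iteration Bounds

We return to general $\zeta$, for which $\mu=\nu\zeta^2$.

**Theorem 8.1.** Assume (1). With the parameters (12), the algorithm does not fail. It reaches a gap and residual norms below $\varepsilon$ within

$$\Big(\frac5{18}n+2\sqrt n\Big)\Lambda+2$$

main iterations, each with at most five centering steps. The whole run contains at most $C_0\Lambda$ centering steps, where $C_0$ is an absolute constant.

**Proof.** Initially $\delta=0$, so Lemma 5.3 applies inductively. After $k$ main iterations, the residuals have been multiplied by $(1-\theta)^k$. By Lemma 4.1(a), the gap is at most $n\zeta^2(1-\theta)^{k-1}$. The number $K$ of main iterations is therefore at most $\Lambda/\theta+2$.

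If $\theta\sqrt n>\tau/2$, then $n$ is bounded by an absolute constant, and $5K=O(\Lambda)$. Otherwise, Lemmas 6.1 and 6.2 show that at most

$$3n\theta(1+\theta K)/\tau^2\le11(\Lambda+2)/\tau^2$$

main iterations contain a centering step. □

The constant $C_0$ obtained here is very large. For moderate $n$, the bound of six Newton steps per main iteration is the useful one.

**Theorem 8.2.** Let either $c>15/4$ and $\tau_0=1$, or $c>c_*$ and $\tau_0\in(0,1]$ be sufficiently small in terms of $c$. Then there is $n_0$ with the following property.

For all $n\ge n_0$, $\theta\in[c/n,1)$ and $\zeta>0$, there is a problem of order $n$ on which the algorithm fails for every $\tau\le\tau_0$ and every $\varepsilon\le\zeta^2$. This problem has diagonal data and satisfies (1), and both (P) and (D) are strictly feasible.

**Proof.** By scaling, take $\zeta=1$. By Lemma 7.1, we may assume $\theta<2/(\sqrt n-1)$.

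Let $\eta$ be the first number $(1-\theta)^k$ that is at most $n^{-1/2}$. Use $\mathcal E(n,\eta,t)$, with $t$ from Lemma 7.2(a) for the first alternative and from Lemma 7.2(b) for the second.

Suppose the assertion is false. Then we obtain a sequence of runs on these problems that do not fail, with $n\to\infty$ and $n\theta\ge c$. In the second alternative, we may also arrange that $\tau\to0$.

At every stopping test with $\nu\ge\eta$, we have $\delta\le1$. For large $n$, it follows that

$$X\bullet S=\nu\|V\|^2\ge(1-\theta)n^{-1/2}(\sqrt n-1)^2>1\ge\varepsilon.$$

So each run takes a feasibility step at $\nu=\eta$, and that step is strictly feasible.

The step starts from a regular pair with $\delta\le\tau$. This pair was produced either by a centering step or by a feasibility step followed by an update of $\mu$. In both cases, Lemma 4.1(a) gives

$$\lambda_1(V)\le(1-\theta)^{-1/2}=1+o(1).$$

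Lemma 7.2 now contradicts $n\theta\ge c$. □

**Corollary 8.3.** Let $\varepsilon\le\zeta^2$. Suppose that a fixed $\theta$ and a threshold $\tau\le1$ make the algorithm succeed on all problems of order $n$ satisfying (1). Then it takes at least $(\frac4{15}-o(1))n\Lambda$ main iterations on each of them, as $n\to\infty$.

**Proof.** By Theorem 8.2, $n\theta\le15/4+o(1)$. After $K$ main iterations, the largest of the gap and the residual norms is at least $(1-\theta)^K(1-n^{-1/2})^2$ times its initial value. Since $-\log(1-\theta)\le\theta/(1-\theta)$, termination requires

$$K\ge(1/\theta-1)\big(\Lambda+2\log(1-n^{-1/2})\big).\qquad\square$$

For the feasibility step alone, the constant can be found exactly. Let $\theta_n$ be the supremum of those $\theta\in(0,1)$ for which the feasibility step is strictly feasible from every center of every problem of order $n$ satisfying (1).

**Theorem 8.4.** One has

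$$\theta_n\ge\frac1{n/c_*+\sqrt{2n}},\qquad\lim_{n\to\infty}n\theta_n=c_*.$$

Both statements remain true if only diagonal data are allowed.

**Proof.** At a center, $\delta=0$ and $B(0)=n$. Lemmas 5.2 and 2.2 give

$$\|Z\|_2\le\theta\big(n/c_*+\sqrt{2n}\big).$$

Lemma 4.1(a) then proves the lower bound on $\theta_n$. For the matching upper limit, apply Lemma 7.2(b) to the centers at $\nu=\eta=n^{-1/2}$. These examples are diagonal. □

## 9. Concluding Remarks

For fixed updates and $\tau\le1$, the best leading constant in the iteration bound of [7] lies between $4/15=0.2666\ldots$ and $5/18=0.2777\ldots$. As $\tau\to0$, our lower bound rises to $1/c_*=0.2769\ldots$, which is within $0.3\%$ of $5/18$. We have not closed these two gaps, and our lower bounds do not cover updates chosen during the run.

At a center, the right side of the transformed centering equation in [7] vanishes for every transformation $\psi$. Theorem 8.4 therefore holds for all of these directions. It also shows that, for the feasibility step from a center, SDP and LO have the same worst-case leading constant.
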